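# NORMS THAT ARE CLARKE REGULAR IN THE WEAK TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** The Clarke derivative $f^\circ(x;\cdot)$ of a convex function depends on the topology of the underlying space. Borwein and Strójwas [1] illustrated this by taking for $f$ the norm of a Banach space with its weak or weak\* topology. They showed that $f^\circ(x;\cdot)$ equals the one-sided derivative $f'(x;\cdot)$ at every point if the norm has the Kadec property ([1], Examples 7 and 11). They also showed that equality fails for the usual norms of $c$, $C([0,1])$ and $l^\infty$ ([1], Examples 8, 9 and 12).

We call a norm *weakly regular*, or *weak\* regular*, if the two derivatives agree everywhere, and we ask about the converse. Must a Banach space with a weakly regular norm have an equivalent Kadec norm? We have not found this question in the literature. Our answer has three parts.

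1. A Banach space with a weakly regular norm has the JNR property, that is, countable covers by sets of small local diameter (Theorem 2.1). So its weak and norm Borel sets coincide, which extends Edgar's theorem [3] on Kadec norms, and it cannot contain $l^\infty$.
2. There is nevertheless a Banach space with a weakly regular norm and no equivalent Kadec norm (Example 2).
3. If a dual norm is weak\* regular, the predual is an Asplund space. If that norm is also smooth or rotund, there is an equivalent dual norm which is locally uniformly rotund, hence weak\* Kadec (Theorem 2.2).

Section 1 contains the definitions, some equivalent forms of regularity, and the results we quote. The positive theorems are proved in Section 2, and Section 3 gives the examples that limit them. The notation for derivatives is that of [1].

**1. The Clarke derivative of a norm.** Let $X$ be a real Banach space with norm $f(x):=\|x\|$, closed unit ball $B$ and unit sphere $S$. The letter $\tau$ denotes the weak topology or, when $X=E^*$ carries a dual norm, the weak\* topology. In both cases $X^*$ is the dual of the Banach space $X$. For $x\ne0$ put
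$$J(x):=\{\varphi\in X^* \mid \|\varphi\|=1,\ \varphi(x)=\|x\|\}.$$
We compare the derivatives
$$f'(x;y):=\lim_{t\downarrow0}\frac{\|x+ty\|-\|x\|}{t}=\max_{\varphi\in J(x)}\varphi(y),\tag{1.1}$$
$$f^\circ(x;y):=\limsup_{\substack{x'\to x\ (\tau),\ \|x'\|\to\|x\|\\ t\downarrow0}}\frac{\|x'+ty\|-\|x'\|}{t}.\tag{1.2}$$

The norm is *$\tau$-regular* if $f^\circ(x;\cdot)=f'(x;\cdot)$ for all $x$. Both derivatives equal $f$ at $x=0$, and neither changes when $x$ is multiplied by a positive number. Hence only points of $S$ matter. This notion differs from the subdifferential regularity of [1], which holds for every convex function.

PROPOSITION 1.1. *For $x\in S$ the following are equivalent:*

(a) $f^\circ(x;\cdot)=f'(x;\cdot)$;

(b) $f^\circ(x;-x)=-1$;

(c) *$\varphi_i(x)\to1$ whenever $(x_i)$ is a net in $S$ with $\tau$-limit $x$ and $\varphi_i\in J(x_i)$;*

(d) *for every $y$, the function $u\mapsto f'(u;y)$ on $(S,\tau)$ is upper semicontinuous at $x$.*

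*Proof.* By convexity the quotient in (1.2) lies between $f'(x';y)$ and $f'(x'+ty;y)$. Moreover $(x'+ty)/\|x'+ty\|$ tends to $x$ in $\tau$. Therefore
$$f^\circ(x;y)=\inf_V\ \sup_{u\in V\cap S}f'(u;y),$$
where $V$ runs over the $\tau$-neighbourhoods of $x$. This gives (a) ⇔ (d) and, with (1.1), (b) ⇔ (c). Clearly (a) implies (b).

Assume (c), let $x_i\to x$ in $(S,\tau)$, and choose $\varphi_i\in J(x_i)$ with $\varphi_i(y)=f'(x_i;y)$. Every weak\* cluster point of $(\varphi_i)$ lies in $J(x)$, so $\limsup f'(x_i;y)\le f'(x;y)$. This is (d). ∎

Thus regularity means that $J$ is upper semicontinuous from $(S,\tau)$ to the weak\* topology of $X^*$. Upper semicontinuity from the norm topology of $S$ was studied by Giles, Gregory and Sims [5].

The norm is *$\tau$-Kadec* if $\tau$ agrees with the norm topology on $S$. Such a norm satisfies (c), as in [1]. Uniformly Gâteaux smooth norms are regular too. Indeed, given $\varepsilon>0$, for small $t$ they satisfy $\|u+tx\|+\|u-tx\|\le2+\varepsilon t$ for all $u\in S$, and (b) follows from the $\tau$-lower semicontinuity of $\|\cdot+tx\|$.

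We say that $X$ has *$\tau$-JNR* if, for every $\varepsilon>0$, it is a countable union of sets each of which is covered by relatively $\tau$-open subsets of diameter at most $\varepsilon$. For the weak topology we write JNR. The notion is due to Jayne, Namioka and Rogers [8]. We shall use the following known results.

THEOREM 1.1 ([11], [12]). *If $X$ has JNR, its weak and norm Borel sets coincide. Moreover there is a symmetric, positively homogeneous, weakly lower semicontinuous function $G$, lying between two positive multiples of the norm, such that the weak and norm topologies agree on $\{G=1\}$.*

THEOREM 1.2 (Raja [13]). *If $E^*$ has weak\*-JNR, it has an equivalent dual norm that is locally uniformly rotund (LUR).*

THEOREM 1.3 (Haydon [7]). *Let $T$ be a Hausdorff tree in which every node has finitely many immediate successors. Then $C_0(T)$, the closed span in $l^\infty(T)$ of the indicator functions of the sets $\{u\mid u\preceq t\}$, has an equivalent Kadec norm.*

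The last statement is Haydon's characterization of Kadec renormability for trees, applied to a constant function on $T$.

**2. Consequences of regularity.** A map $m$ defined on a set $A\subset X$ is *$\sigma$-locally constant* if $A$ is a countable union of sets on each of which $m$ is locally constant for the relative $\tau$-topology. We use the following observation.

(2.1) If $m$ is $\sigma$-locally constant on $A$, and $m'$ is $\sigma$-locally constant on each fibre of $m$, then $m'$ is $\sigma$-locally constant on $A$.

To see this, let $A=\bigcup_nA_n$ be a decomposition for $m$. For each fibre $C$ let $C=\bigcup_kC_k$ be a decomposition for $m'$. Then $m'$ is locally constant on each set $A_n\cap\bigcup_CC_k$.

Maps of this kind are a standard tool in renorming theory [10]. We first show that a $\sigma$-locally constant choice of descent directions for the norm yields JNR. The countable closing-off involved is in the spirit of [9] and [10]. We then obtain such a choice from regularity.

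LEMMA 2.1. *Let $d:S\to X$ be $\sigma$-locally constant. There are $\sigma$-locally constant maps $d_k:X\to X$, $k\in\mathbf N$, such that for each $z\ne0$ some $d_k$ is identically equal to $d(z/\|z\|)$ on a norm neighbourhood of $z$.*

*Proof.* Write $S=\bigcup_nA_n$ with $d$ locally constant on $A_n$. Let $A_{n,j}$ consist of those $x\in A_n$ for which there is an absolutely convex $\tau$-open set $V\supset j^{-1}B$ with $d$ constant on $A_n\cap(x+2V)$. These sets cover $S$. Put
$$G_{n,j}:=\{x+b\mid x\in A_{n,j},\ \|b\|<1/j\}.$$

Take $x\in A_{n,j}$ with its set $V$. If $x'\in A_{n,j}$, $\|b'\|<1/j$ and $x'+b'\in x+V$, then $x'\in x+2V$, and so $d(x')=d(x)$. Also $x+b\in x+V$ whenever $\|b\|<1/j$. Hence the formula $\tilde d_{n,j}(x+b):=d(x)$ defines a locally constant map on $G_{n,j}$.

For rational $r>0$ let $d_{n,j,r}(z):=\tilde d_{n,j}(z/r)$ on $rG_{n,j}$, and let $d_{n,j,r}(z):=0$ elsewhere. These countably many maps are $\sigma$-locally constant. Given $z\neq0$, choose $n,j$ with $u:=z/\|z\|\in A_{n,j}$, and then $r$ with $\|z/r-u\|<1/j$. Then $d_{n,j,r}=d(u)$ near $z$. ∎

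LEMMA 2.2. *Suppose there is a $\sigma$-locally constant map $d:S\to X$ such that*
$$f'(u;d(u))<-\tfrac12\|d(u)\|\quad\text{for all }u\in S.\tag{2.2}$$
*Then $X$ has $\tau$-JNR.*

*Proof.* Take the maps $d_k$ of Lemma 2.1. Let $\mathcal A$ be the smallest family of maps $X\to X$ which contains the zero map and contains, with each $a$, all the maps
$$x\mapsto a(x)+q\,d_k(x+a(x)),\qquad k\in\mathbf N,\ q\in\mathbf Q.\tag{2.3}$$
This family is countable. On a fibre $\{a=a_0\}$ the map (2.3) is $x\mapsto a_0+q\,d_k(x+a_0)$. So by (2.1) and induction, every member of $\mathcal A$ is $\sigma$-locally constant.

Fix $x\in X$ and let $D$ be the norm closure of $\{x+a(x)\mid a\in\mathcal A\}$. We claim that $0\in D$. Ekeland's principle [4] gives $z\in D$ with
$$\|z'\|+\tfrac12\|z'-z\|\ge\|z\|\quad\text{for all }z'\in D.\tag{2.4}$$
Suppose that $z\ne0$. Put $y:=d(z/\|z\|)$ and choose $k$ with $d_k=y$ near $z$. Take $a_n\in\mathcal A$ with $x+a_n(x)\to z$. By (2.3), for every rational $q$ the point $x+a_n(x)+qy$ lies in $D$ for large $n$. Hence $z+qy\in D$. Letting $q\downarrow0$ in (2.4) gives $f'(z;y)\ge-\frac12\|y\|$, which contradicts (2.2). The claim follows.

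Given $\varepsilon>0$, the countably many sets $\{x\mid\|x+a(x)\|<\varepsilon/2\}$, $a\in\mathcal A$, therefore cover $X$. Each is a countable union of sets on which $a$ is locally constant. Any subset of it on which $a$ is constant has diameter at most $\varepsilon$. ∎

THEOREM 2.1. *A Banach space with a weakly regular norm has JNR.*

*Proof.* For a linear subspace $Z$ of $X$ define
$$p_Z(x):=\inf_{y\in Z}\left(\|x+y\|+\tfrac12\|y\|\right),\qquad O_Z:=\{u\in S\mid p_Z(u)<1\}.$$
The function $p_Z$ is a seminorm bounded by the norm, so it is weakly lower semicontinuous. By convexity,
$$O_Z=\{u\in S\mid f'(u;y)<-\tfrac12\|y\|\text{ for some }y\in Z\}.\tag{2.5}$$
Thus $O_Z$ is weakly open in $S$ by Proposition 1.1(d). Taking $y=-u$ shows that $u\in O_Z$ whenever $u\in Z\cap S$.

Let $(e_\gamma)_{\gamma<\kappa}$ be a Hamel basis of $X$ indexed by an ordinal. For $F\subset\kappa$ put $Z(F):=\operatorname{sp}\{e_\gamma\mid\gamma\in F\}$. Well-order the finite subsets of $\kappa$ by declaring $F'\prec F$ when the largest element of $F'\triangle F$ belongs to $F$. For $u\in S$ let $F(u)$ be the first finite set $F$ with $u\in O_{Z(F)}$. The sets
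$$A_n:=\{u\in S\mid p_{Z(F(u))}(u)\le1-1/n\}$$
cover $S$. We show that $u\mapsto F(u)$ is locally constant on each of them.

Fix $v\in A_n$ and write $F:=F(v)$. For $\beta\in F$ let
$$I_\beta:=\{\gamma\mid\gamma<\beta\}\cup\{\gamma\in F\mid\gamma>\beta\}.$$
A finite set precedes $F$ exactly when it is contained in some $I_\beta$. Every vector of $Z(I_\beta)$ involves only finitely many indices, so the minimality of $F$ gives $p_{Z(I_\beta)}(v)=1$ for each $\beta\in F$. Since $F$ is finite, the set
$$V:=\{u\in O_{Z(F)}\mid p_{Z(I_\beta)}(u)>1-1/n\text{ for all }\beta\in F\}$$
is a weak neighbourhood of $v$ in $S$.

Let $u\in V\cap A_n$. Then $F(u)\preceq F$. If $F(u)\prec F$, then $F(u)\subset I_\beta$ for some $\beta\in F$, and
$$p_{Z(I_\beta)}(u)\le p_{Z(F(u))}(u)\le1-1/n.$$
This is impossible, so $F(u)=F$.

By (2.5) and the continuity of $f'(u;\cdot)$, we can choose a rational combination $d(u)$ of $\{e_\gamma\mid\gamma\in F(u)\}$ satisfying (2.2). The map $d$ takes countably many values on each fibre of $u\mapsto F(u)$, so it is $\sigma$-locally constant by (2.1). Lemma 2.2 completes the proof. ∎

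COROLLARY 2.1. *If $X$ has a weakly regular norm, its weak and norm Borel sets coincide, and it carries a function $G$ as in Theorem 1.1.*

COROLLARY 2.2. *If $X$ contains an isomorphic copy of $l^\infty$, then every equivalent norm $f$ on $X$ has a unit vector $x$ at which the weak Clarke derivative satisfies $f^\circ(x;-x)>-1$.*

*Proof.* The weak and norm Borel sets of $l^\infty$ differ (Talagrand [15]), so they differ in $X$. Apply Corollary 2.1 and Proposition 1.1. ∎

The proof of Theorem 2.1 does not carry over to the weak\* topology, since $p_Z$ need not be weak\* lower semicontinuous. We use compactness instead. The argument for (b) below resembles Raja's treatment of weak\* LUR norms in [14].

THEOREM 2.2. *Suppose the dual norm of $X=E^*$ is weak\* regular.*

(a) *$E$ is an Asplund space.*

(b) *If the dual norm is also smooth or rotund, then $E^*$ has an equivalent dual LUR norm.*

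*Proof.* For $w\in S$ let $O_w:=\{u\in S\mid f'(u;-w)<-\frac12\}$. This set contains $w$, and it is weak\* open in $S$ by Proposition 1.1(d).

(a) We must show that each separable closed subspace $E_0$ of $E$ has a separable dual. Let $R:E^*\to E_0^*$ be the restriction map.

First, the norm of $E_0^*$ is weak\* regular. Otherwise there are a net $u_i\to u$ in its unit sphere, functionals $\varphi_i\in J(u_i)$, and $\varepsilon>0$ with $\varphi_i(u)\le1-\varepsilon$ for all $i$. Take extensions $\tilde u_i\in S$ of the $u_i$, and pass to a subnet converging weak\* to some $\tilde u$. Then $R\tilde u=u$, so $\tilde u\in S$. But $\varphi_i\circ R\in J(\tilde u_i)$ and $(\varphi_i\circ R)(\tilde u)\le1-\varepsilon$, contrary to Proposition 1.1(c).

We may therefore assume that $E$ is separable. Then $(S,\tau)$ has a countable base, so it is covered by countably many sets $O_{w_n}$. Every norm-attaining $\varphi\in X^*$ of norm one consequently satisfies $\varphi(w_n)>\frac12$ for some $n$. By the Bishop–Phelps theorem, no functional of norm one vanishes at all the $w_n$. Hence $X$ is separable.

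(b) Well-order $S$, and let $w(u)$ be the first $w$ with $u\in O_w$. By Proposition 1.1(b), each $v\in S$ has rationals $t_k(v)\in(0,1)$ and decreasing weak\* neighbourhoods $V_k(v)\subset O_{w(v)}$ in $S$ such that
$$\|u-t_k(v)\,v\|\le1-t_k(v)(1-1/k)\quad\text{for all }u\in V_k(v).\tag{2.6}$$
We claim that each $u\in S$ has a number $n=n(u)$ with the following property.

(2.7) If $v\in S$, $u\in V_n(v)$, and $t_k(v)=t_k(u)$ for all $k\le n$, then $v\in O_{w(u)}$.

If not, choose for each $n$ a point $v_n$ violating (2.7), and let $v\in B$ be a weak\* cluster point of $(v_n)$. By (2.6) and the weak\* lower semicontinuity of the norm,
$$\|u-t_k(u)\,v\|\le1-t_k(u)(1-1/k)\quad\text{for all }k.$$
Applying any $\varphi\in J(u)$ gives $\varphi(v)\ge1-1/k$ for all $k$. Thus $v\in S$ and $J(u)\subset J(v)$. If the norm is smooth, then $J(v)=J(u)$. If it is rotund, then $v=u$. In either case $v$ lies in the relatively open set $O_{w(u)}$, which contains no $v_n$. This contradiction proves the claim.

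Divide $S$ into countably many sets according to the value of $n=n(u)$ and of $t_1(u),\dots,t_n(u)$. Suppose that $u$ and $v$ lie in the same set and $u\in V_n(v)$. Then $u\in O_{w(v)}$, and $v\in O_{w(u)}$ by (2.7). Hence $w(u)=w(v)$. So $d(u):=-w(u)$ is $\sigma$-locally constant and satisfies (2.2). Now apply Lemma 2.2 and Theorem 1.2. ∎

A dual LUR norm is rotund and weak\* Kadec, which gives the following.

COROLLARY 2.3. *$E^*$ has an equivalent dual norm that is both rotund and weak\* regular if and only if it has an equivalent dual LUR norm.*

*Remark.* Since uniformly Gâteaux smooth norms are regular, Theorem 2.2(a) contains Hájek's theorem [6] that weakly uniformly rotund spaces are Asplund. It also shows that no equivalent norm on $l^1$ has a weak\* regular dual norm. Thus the gap between $f^\circ$ and $f'$ in Example 12 of [1] cannot be closed at all points by renorming.

**3. Examples.** Our examples of regular norms come from one construction. It ignores coordinates below a threshold and weights the others in decreasing order, as in Day's norm on $c_0(\Gamma)$ (see [2]). Throughout this section $\tau$ is the weak topology.

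PROPOSITION 3.1. *Let $Y$ be a subspace of a Banach space $X$, isomorphic to $c_0(\Gamma)$. If $X/Y$ has an equivalent weakly regular norm, then so has $X$.*

*Proof.* Let $Q:X\to X/Y$ be the quotient map. Applying the Hahn–Banach theorem to each coordinate, extend an isomorphism of $Y$ onto $c_0(\Gamma)$ to a bounded operator $R:X\to l^\infty(\Gamma)$. After scaling, the weakly regular norm $|\cdot|$ of $X/Y$ satisfies
$$\operatorname{dist}(Rx,c_0(\Gamma))\le\tfrac12|Qx|\quad\text{for all }x\in X.\tag{3.1}$$
The expression $\max\{|Qx|,\|Rx\|_\infty\}$ is an equivalent norm on $X$.

Put $\psi(r):=(\max\{|r|-1,0\})^2$. For $\xi\in l^\infty(\Gamma)$ let
$$\Lambda(\xi):=\sup\sum_{k=1}^m2^{-k}\psi(\xi(\gamma_k)),$$
where the supremum is over all finite sequences of distinct elements of $\Gamma$. Define
$$M(x):=|Qx|+\Lambda(Rx).\tag{3.2}$$

The function $M$ is even, convex and continuous, and $M(0)=0$. The set $\{M\le1\}$ contains $\{|Qx|\le1,\ \|Rx\|_\infty\le1\}$ and is contained in $\{|Qx|\le1,\ \|Rx\|_\infty\le3\}$. So it is the unit ball of an equivalent norm $\|\cdot\|$. We have $M=1$ on the unit sphere, and $\|z\|\le\max\{1,M(z)\}$ for all $z$.

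We verify Proposition 1.1(c). Let $x_i\to x$ weakly in the unit sphere, and let $\varphi_i\in J(x_i)$. Write $w_i=Qx_i$, $w=Qx$, $\xi_i=Rx_i$ and $\xi=Rx$. Both terms of (3.2) are weakly lower semicontinuous and their sum is $1$, so
$$|w_i|\to|w|,\qquad\Lambda(\xi_i)\to\Lambda(\xi).$$

By (3.1) the set $H:=\{\gamma\mid|\xi(\gamma)|>1\}$ is finite, possibly empty. List it as $\gamma_1,\dots,\gamma_m$ in order of decreasing $|\xi(\gamma)|$. Then
$$\Lambda(\xi_i)\ge\sum_{k=1}^m2^{-k}\psi(\xi_i(\gamma_k))+2^{-m-1}\sup_{\gamma\notin H}\psi(\xi_i(\gamma)),$$
and the first sum tends to $\Lambda(\xi)$. Consequently
$$\limsup_i\ \sup_{\gamma\notin H}|\xi_i(\gamma)|\le1.\tag{3.3}$$

For $s>0$ put $z_i:=x_i+s(x_i-x)$. On $H$ the coordinates of $Rz_i$ converge to those of $\xi$. Off $H$, by (3.3), they are bounded in modulus by $1+2s+o(1)$, uniformly in $\gamma$. Hence
$$\limsup_i\Lambda(Rz_i)\le\Lambda(\xi)+4s^2.\tag{3.4}$$

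Fix $\varepsilon>0$. We have $Qz_i=(1+s)(w_i-tw)$ with $t=s/(1+s)$. If $s$ is small enough, the regularity of $|\cdot|$ at $w$ in the direction $-w$ gives $|w_i-tw|\le|w_i|-t(|w|-\varepsilon)$ eventually. Therefore
$$\limsup_i|Qz_i|\le|w|+\varepsilon s.\tag{3.5}$$

Adding (3.4) and (3.5), we get $\limsup\|z_i\|\le1+\varepsilon s+4s^2$. On the other hand,
$$\|z_i\|\ge\varphi_i(z_i)=1+s(1-\varphi_i(x)).$$
So $\limsup(1-\varphi_i(x))\le\varepsilon+4s$. Let $s\downarrow0$ and then $\varepsilon\downarrow0$. ∎

*Example 1.* Let $X:=Y:=c_0$, with the norm just constructed and $R$ the inclusion. Then:

(a) the norm is weakly regular;

(b) every point of $S$ is the weak limit of a sequence in $S$ that does not converge in norm.

*Compare.* [1], Example 7.

*Proof.* Let $x\in S$ and let $e_n$ be the unit vectors. Once $|x(n)|\le\frac12$, we have $\Lambda(x+\frac12e_n)=\Lambda(x)$, so $x+\frac12e_n\in S$. ∎

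The space $c_0$ does have an equivalent Kadec norm. The next space does not.

*Example 2.* Let $T$ be the set of all functions from countable ordinals to $\{0,1,2\}$, ordered by extension $\preceq$. Juxtaposition denotes concatenation. Let $T_0$ consist of the nodes which end in $2$ or have no last digit, and put $\Gamma:=T_0\times\{1,2,\dots\}$. For $\gamma=(s,n)\in\Gamma$ and $t\in T$ define
$$P_\gamma:=\{s\rho2\mid\rho\in\{0,1\}^n\},\qquad\Gamma_t:=\{\gamma\in\Gamma\mid p\preceq t\text{ for some }p\in P_\gamma\}.$$
Let $x_t\in l^\infty(T\cup\Gamma)$ be the indicator function of $\{u\in T\mid u\preceq t\}\cup\Gamma_t$. Let $X$ be the closed span of $c_0(\Gamma)$ and the vectors $x_t$, $t\in T$. Then:

(a) $X$ has an equivalent weakly regular norm;

(b) for every equivalent norm on $X$, the unit sphere contains a sequence which converges weakly, but not in norm, to a point of the sphere. In particular $X$ has no equivalent Kadec norm.

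*Compare.* Theorem 2.1, Theorem 2.2(b), Corollary 2.1.

*Proof.* (a) Write elements of $X$ as pairs $(w,\xi)\in l^\infty(T)\times l^\infty(\Gamma)$. We claim that
$$\operatorname{dist}(\xi,c_0(\Gamma))\le\|w\|_\infty\quad\text{for all }(w,\xi)\in X.\tag{3.6}$$
It suffices to consider a finite sum $(w,\xi)=\sum_jc_jx_{t_j}$. Fix $\gamma=(s,n)$, and consider the elements of $P_\gamma$ that lie below at least one $t_j$.

If there are none, then $\xi(\gamma)=0$. If there is exactly one, say $p$, then
$$\xi(\gamma)=\sum\{c_j\mid p\preceq t_j\}=w(p).$$
Suppose there are two, lying below $t_j$ and $t_k$ respectively. The longest common initial segment of $t_j$ and $t_k$ is then $s$ followed by a finite, possibly empty, string of zeros and ones. So $s$ is the largest element of $T_0$ below or equal to that segment, and $n$ is determined by $s$ and $t_j$. Thus the last case occurs for only finitely many $\gamma$. This proves (3.6).

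By (3.6), the distance from $(w,\xi)$ to $c_0(\Gamma)$ is $\|w\|_\infty$. So $X/c_0(\Gamma)$ is isometric to $C_0(T)$, which has an equivalent Kadec norm by Theorem 1.3. Kadec norms are regular, and Proposition 3.1 gives (a).

(b) Let $\|\cdot\|$ be any equivalent norm. We adapt the monotone functions and binary averages used by Haydon [7]. For $t\in T_0$ let $X_t$ be the subspace of those elements of $X$ that vanish outside
$$U_t:=\{u\in T\mid u\succ t\}\cup\{(s,n)\in\Gamma\mid s\succeq t\},$$
and put
$$\mu(t):=\inf\{\|x_t+g\|\mid g\in X_t\}.$$

Let $t\prec t'$ in $T_0$. If $(s,n)\in\Gamma_{t'}\setminus\Gamma_t$, then $t\prec s\rho2\preceq t'$ for some $\rho\in\{0,1\}^n$. Since $t$ does not end in $0$ or $1$, this forces $s\succeq t$. Hence $x_{t'}-x_t\in X_t$. Also $X_{t'}\subset X_t$, so $\mu(t)\le\mu(t')$.

There is a node $t\in T_0$ such that
$$\mu(t')=\mu(t)\quad\text{for all }t'\in T_0\text{ with }t'\succeq t.\tag{3.7}$$
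Otherwise, taking unions at limit stages, we could build a chain of length $\omega_1$ in $T_0$ along which the real function $\mu$ increases strictly. This is impossible.

Fix such a $t$. For $n\ge1$ and $\rho\in\{0,1\}^n$, use (3.7) to choose $g_\rho\in X_{t\rho2}$ with
$$\|x_{t\rho2}+g_\rho\|\le\mu(t)+1/n.$$
There is a constant $C$ with $\|g_\rho\|_\infty\le C$ for all $n$ and $\rho$. Put
$$z_n:=2^{-n}\sum_{\rho\in\{0,1\}^n}(x_{t\rho2}+g_\rho).$$
By convexity,
$$\|z_n\|\le\mu(t)+1/n.\tag{3.8}$$

Let $\delta_a$ denote the indicator function of a point $a$, and let $h_k:=\sum_{\rho\in\{0,1\}^k}\delta_{t\rho}$. Appending $0$ or $1$ to a node $u$ does not change $\Gamma_u$. So each $\delta_{t\rho}$ is the difference of two vectors $x_u$, and $h_k\in X_t$.

For every $\rho\in\{0,1\}^n$ we have $\Gamma_{t\rho2}=\Gamma_t\cup\{(t,n)\}$. The added point is the same for all $\rho$, so it survives the averaging. By contrast, the $2^n$ sets $\{t\rho2\}\cup U_{t\rho2}$ are pairwise disjoint. Therefore
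$$z_n=x_t+\sum_{k=1}^n2^{-k}h_k+\delta_{(t,n)}+r_n,\qquad\|r_n\|_\infty\le2^{-n}(C+1).$$

Let $z:=x_t+\sum_{k\ge1}2^{-k}h_k$. Then $z\ne0$ and $\|z_n-z-\delta_{(t,n)}\|_\infty\to0$. The unit vectors $\delta_{(t,n)}$ of $c_0(\Gamma)$ tend weakly to zero, so $z_n\to z$ weakly but not in norm.

Finally $z\in x_t+X_t$, whence $\|z\|\ge\mu(t)$. Together with (3.8) and weak lower semicontinuity, this gives $\|z_n\|\to\|z\|$. Normalizing $z_n$ and $z$ finishes the proof. ∎

*Remark.* By Theorem 2.1 this space has JNR, so it also separates JNR from Kadec renormability; see [10] and [12] for that question. Part (a) shows that the separation occurs already among spaces with weakly regular norms.

*Example 3.* Let $X:=l^\infty$ with the norm $f(x):=\|x\|_\infty+\sum_n2^{-n}|x(n)|$. Then:

(a) for every $x\ne0$ there is $y$ with $f^\circ(x;y)<0$;

(b) $X$ does not have JNR.

*Compare.* Theorem 2.1, Lemma 2.2.

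*Proof.* Choose $n$ with $x(n)\ne0$ and put $y:=-\operatorname{sgn}(x(n))\,e_n$. For $x'$ weakly near $x$ and small $t>0$ we have $f(x'+ty)\le f(x')-2^{-n}t$. This proves (a). Part (b) follows from Theorem 1.1 and [15]. ∎

Thus regularity in Theorem 2.1 cannot be weakened to the existence of a Clarke descent direction at each nonzero point.

**4. Conclusions.** The equality of the weak Clarke derivative and the one-sided derivative of a norm forces the JNR property, and with it the Kadec function $G$ of Theorem 1.1. It does not allow that function to be chosen convex. For smooth or rotund dual norms in the weak\* topology, the Kadec property is recovered in full after renorming. The table lists these results (T and E stand for Theorem and Example).

| Hypothesis | What follows | What need not follow | Reference |
|---|---|---|---|
| weakly regular norm | JNR | an equivalent Kadec norm | T 2.1, E 2 |
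| weak Clarke descent direction at each $x\ne0$ | | JNR | E 3 |
| weak\* regular dual norm | Asplund predual | | T 2.2(a) |
| weak\* regular dual norm, smooth or rotund | an equivalent dual LUR norm | | T 2.2(b) |

Two questions remain. We do not know whether every Banach space with JNR has an equivalent weakly regular norm. Nor do we know whether the assumption of smoothness or rotundity can be dropped from Theorem 2.2(b).
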